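\documentclass[11pt,reqno]{article}
\usepackage[a4paper,width=15cm,height=24cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\uav}{\operatorname{\overline{av}}}
\newcommand{\lav}{\operatorname{\underline{av}}}
\newcommand{\heading}[1]{\bigskip\noindent\textbf{#1}\par\nopagebreak}

\title{Count-Based Sequential Sampling:\\ Unavoidable Gaps in Coverage at Small Entropy Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An audit schedule should return to every unit soon while remaining hard to predict. McNulty and Raban showed that their self-balancing sampler, with a fixed bias and a uniform start, first sees all $d$ outcomes after $O(d\log\log d)$ steps on average. We ask how well coverage can be maintained in the long run by any rule which, like theirs, reads only the current counts. For the uniform target and an average entropy loss of at most $h\in(0,1)$ per step, we show that (i) the least long-run mean cover time of such a rule has order $d\min\{\log d,h^{-1/2}\}$; (ii) if such a rule places every outcome in every $L$ consecutive samples, then $L\ge(d-1)(\pi/\sqrt{2h}-12)$, and the constant $\pi$ is optimal for $d=2$ and as $d\to\infty$; and (iii) a rule that remembers waiting times attains $L\le d(\log(1/h)+4)$, whereas, for fixed $h$, adding $o(d)$ bits of memory to the counts does not change the order in (i). The self-balancing sampler itself, with fixed uniform bias $\beta$ and a uniform start, has long-run cover time $(1+o(1))d\sqrt{2\log d/\beta}$ as $d\to\infty$.
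\end{abstract}

\section{Introduction}

Suppose that we draw $X_1,X_2,\dots$ from $[d]=\{1,\dots,d\}$ and want no outcome to be neglected for long. The natural quantity to control is the cover time after step $n$,
\[
C_n:=\min\bigl\{k:\{X_{n+1},\dots,X_{n+k}\}=[d]\bigr\}.
\]
There are two obvious schedules:
\begin{itemize}
\item \emph{Independent uniform draws} have the full entropy $\log d$ per step, but $\E C_n\sim d\log d$.
\item \emph{A fixed rotation} has $C_n=d$, but no entropy at all.
\end{itemize}
For an agency inspecting $d$ firms, the first schedule leaves some firm unvisited for a long time, and the second tells each firm when to prepare.

McNulty and Raban \cite{MR} proposed a compromise. With $N_i(n)$ the number of times $i$ has been drawn, their \emph{self-balancing sampler} for the uniform target draws $i$ next with probability
\begin{equation}\label{eq:sb}
p_i(n)=\frac{e^{-\beta N_i(n)}}{\sum_j e^{-\beta N_j(n)}}.
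\end{equation}
Its empirical law converges at the optimal rate $O(1/n)$ in expectation. They also recommend it as a way to reduce repeats and long gaps, and they prove \cite[Theorem 2.13]{MR} that
\begin{equation}\label{eq:first}
\E C_0=\frac{d}{\beta}\log(1+\beta\log d)+O(d).
\end{equation}
They derive the sampler within the class of \emph{Markovian} rules, for which the law of the next draw is a function of the counts.

We determine how far the coverage can be improved, both inside and outside this class. Allow the sampler to lose $h$ nats of entropy per step on average, and ask for the shortest window length $L$ such that $C_n\le L$ for all $n$. Letting $d\to\infty$ and then $h\downarrow0$, the answer is
\begin{equation}\label{eq:summary}
\frac Ld=\frac{\pi}{\sqrt{2h}}+O(1)\ \text{ for Markovian rules},
\qquad
\frac Ld\sim\log\frac1h\ \text{ for general rules}.
\end{equation}
Thus reading only the counts is exponentially costly. The cost does not come from fast convergence, since both rates in \eqref{eq:summary} are attained by samplers that converge at rate $O(1/n)$ on every path. It also persists if we only ask for a small mean cover time. For instance, at $h=(\log d)^{-3}$ no Markovian rule improves the long-run mean cover time $d\log d$ to first order, while a general rule can guarantee $C_n=O(d\log\log d)$.

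The obstruction has a short explanation. After $n$ steps the counts hold only $O(d\log n)$ nats of information. It follows that, on average, they reveal no more about the previous draw than about the next one. A Markovian sampler that is hard to predict therefore knows little about what it has just done, and so it cannot tell reliably which outcomes are overdue.

\paragraph*{Related Work.}
The closest work is \cite{MR}, which treats the first cover time of one sampler. Markovian rules also include Efron's biased coin \cite{Efron} and its multi-arm extensions \cite{Hu}. In that literature, optimality results concern guessing under constraints on the \emph{counts}. Examples are Blackwell and Hodges \cite{BH} and Kuznetsova \cite{Kuz} for two arms, and Spiro \cite{Spiro} for a deck with many card types. We instead constrain the gaps, and treat the counts as the information available to the sampler. Schedules with regular gaps are constructed for a different attack model by Kempe, Schulman and Tamuz \cite{KST}.

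For $d=2$, a window constraint is a limit on run lengths, and the achievability of both rates is classical in constrained coding. Bounding run lengths costs exponentially little entropy \cite{TB}, while confining the running sum to $L$ values costs $-\log\cos(\pi/(L+1))$ \cite{Chien}. Our main contribution is the converse, for every $d$ and every function of the counts. In high dimension this must rule out samplers that use some counts to store information about the recent history of others.

Menuhin and Naor \cite{MN} use an entropy argument to show that a permutation generated with little memory must be predictable. Their bound charges for all memory. Our samplers have the counts for free, which is already enough to generate uniform permutations. Lemma~\ref{lem:rev} below is a version of the familiar fact that time reversal preserves entropy rate, and the use of sublinear entropy growth comes from the theory of random walks on groups \cite{KV}. Our Markovian construction uses the maximal-entropy chain of Shannon and Parry \cite{Parry}.

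\paragraph*{Outline.}
Section~\ref{sec:basic} treats Markovian samplers. We show that a small entropy loss prevents them from suppressing any short pattern, however rare, and then derive the bounds on cover times and windows. Section~\ref{sec:memory} treats samplers with additional memory. All proofs are collected in Appendix~\ref{app}.

\section{Basic results}\label{sec:basic}

\subsection{Definitions}

Throughout, $d\ge2$ and logarithms are natural unless a base is shown. A \emph{sampler} is a random sequence $X_1,X_2,\dots$ in $[d]$. We write $N(n)$ for its vector of counts and $p(n)$ for the conditional law of $X_{n+1}$ given $X_1,\dots,X_n$. The sampler is \emph{Markovian} if $p(n)$ is a function of $N(n)$. Since the counts determine $n$, time-dependent rules are included. Our lower bounds assume neither stationarity nor convergence of the empirical law.

The target $p^*$ is uniform, except in Lemma~\ref{lem:rev} and Theorem~\ref{thm:pattern}. Put $Y_i(n)=N_i(n)-n/d$. We call a sampler \emph{boundedly balanced} if all $|Y_i(n)|$ are bounded by a deterministic constant. Its empirical law is then within $O(1/n)$ of $p^*$ on every path.

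Write $\uav_n a_n$ and $\lav_n a_n$ for the upper and lower limits of $T^{-1}\sum_{n<T}a_n$. The \emph{entropy loss} and the \emph{mean cover time} of a sampler are, respectively,
\[
\uav_n\E\,\KL(p(n)\,\|\,p^*)\qquad\text{and}\qquad \bar C:=\lav_n\E C_n .
\]
For uniform $p^*$, we have $\KL(p(n)\|p^*)=\log d-H(p(n))$. So the loss is the long-run version of the entropy penalty in the optimization problems of \cite[Section 2.4]{MR}. A sampler has \emph{window} $L$ if $C_n\le L$ almost surely for all $n\ge0$.

\subsection{Time reversal and unavoidable patterns}\label{sec:pattern}

Let $r_i(n):=\P(X_n=i\mid N(n))$ be the law of the latest draw as inferred from the counts.

\begin{lemma}[Reversal]\label{lem:rev}
For a Markovian sampler and any $p^*$ of full support,
\[
\sum_{n=1}^{T}\E\,\KL(r(n)\|p^*)=\sum_{n=0}^{T-1}\E\,\KL(p(n)\|p^*)+H(N(T)).
\]
Consequently $\uav_n\E\,\KL(r(n+1)\|p^*)$ equals the entropy loss.
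\end{lemma}

A first consequence concerns repeated selections. A sampler that remembers its last draw can avoid immediate repeats with loss $\log\frac d{d-1}\approx1/d$. A Markovian sampler must pay a whole bit per step.

\begin{proposition}[Repeats]\label{prop:repeat}
If a Markovian sampler satisfies $X_{n+1}\ne X_n$ almost surely for all $n$, its loss is at least $\log2$. Such samplers exist with loss $\log2+o(1)$ as $d\to\infty$.
\end{proposition}

In general, a small relative entropy controls probabilities only up to an additive error, so rare events can be removed cheaply. For Markovian samplers the lower bound is multiplicative.

\begin{theorem}[Unavoidable patterns]\label{thm:pattern}
Let $p^*$ have full support, and let a Markovian sampler have loss at most $h$. For all nonempty $A_1,\dots,A_k\subseteq[d]$,
\[
\lav_n\P(X_{n+1}\in A_1,\dots,X_{n+k}\in A_k)\ \ge\
\Bigl(1-\sqrt{2h}\sum_{j=1}^k\frac1{p^*(A_j)}\Bigr)\prod_{j=1}^kp^*(A_j).
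\]
\end{theorem}

For fixed $p^*$, every word of length $o(h^{-1/2})$ thus keeps almost all of its IID frequency, even when that frequency is far smaller than $h$.

\subsection{Long-run cover time}\label{sec:cover}

We first show that the fast cover in \eqref{eq:first} depends on starting from equal counts. Later, some outcome is ahead of the average by order $\sqrt{\log d}$, and it is neglected until the others catch up.

\begin{proposition}[The self-balancing sampler]\label{prop:sb}
Fix $\beta>0$ and let $G=\sqrt{2\log d/\beta}$. For the sampler \eqref{eq:sb}, as $d\to\infty$,
\[
\E C_n=(1+o(1))\,dG\qquad\text{uniformly in }n\ge dG.
\]
\end{proposition}

The next theorem limits what any other function of the counts can achieve. Let $m_k:=d(1-1/d)^k$, the expected number of outcomes missed by $k$ IID draws.

\begin{theorem}[Mean cover time]\label{thm:cover}
Let a Markovian sampler have loss at most $h$. For every $k\ge0$,
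\begin{equation}\label{eq:tail}
\lav_n\P(C_n>k)\ \ge\ \Bigl(1-\frac{k\sqrt{2h}}{d-1}\Bigr)_+^2\,\frac{m_k}{1+m_k}.
\end{equation}
In particular,
\[
\bar C\ \ge\ \frac{d-1}{6}\,\min\Bigl\{\log d,\frac1{\sqrt{2h}}\Bigr\}.
\]
If $d\to\infty$ and $h=o((\log d)^{-2})$, then $\bar C\ge(1-o(1))\,d\log d$.
\end{theorem}

IID sampling and Theorem~\ref{thm:tube} below give matching upper bounds. Hence, for all $d\ge2$ and $0<h<1$, the least mean cover time of a Markovian sampler is $d\min\{\log d,h^{-1/2}\}$ up to absolute constant factors.

\subsection{The sharp constant for guaranteed coverage}\label{sec:window}

\begin{theorem}[Window lower bound]\label{thm:window}
If a Markovian sampler has window $L$ and loss at most $h$, then $h>0$ and
\[
L\ \ge\ (d-1)\Bigl(\frac{\pi}{\sqrt{2h}}-12\Bigr).
\]
\end{theorem}

One way to guarantee coverage is to keep the centered counts in an interval, since a neglected outcome would eventually fall out of it. For small $h$ and large $d$, no use of the counts does better to first order.

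\begin{theorem}[Matching construction]\label{thm:tube}
There is an absolute constant $c_0$ with the following property. For all $h>0$ and $d\ge2$, some boundedly balanced Markovian sampler has loss at most $h$ and window
\[
L\le d\Bigl(\frac{2\pi}{\sqrt{2h}}+c_0\Bigr).
\]
For $d\ge d_0(h)$, the constant $2\pi$ may be replaced by $\pi$.
\end{theorem}

The constant $\pi$ in Theorem~\ref{thm:window} is also optimal for $d=2$. There, the maximal-entropy walk of $N_1-N_2$ on $L$ consecutive integers has window $L$ and loss $-\log\cos\frac{\pi}{L+1}\sim\frac{\pi^2}{2L^2}$ \cite{Chien}. Note also that every fixed $h>0$ permits $\bar C=O(d)$. By Proposition~\ref{prop:sb}, no fixed bias in \eqref{eq:sb} achieves this.

\section{Sampling with memory}\label{sec:memory}

We say that a sampler \emph{uses the counts and $s$ bits} if there are random variables $\Xi(n)$, taking values in a set of size at most $2^s$, such that $(N(n),\Xi(n))_{n\ge0}$ is a Markov chain. The memory may be updated randomly and kept secret, since the loss is still computed by conditioning on past samples only.

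\subsection{Waiting times give exponentially better coverage}

Fix an integer $\ell\ge1$ and divide time into rounds of $d$ steps. Call an outcome \emph{overdue} if it was absent from each of the last $\ell$ rounds. A round that begins with $u$ overdue outcomes is generated as follows:
\begin{enumerate}
\item[] Step 1: Place the overdue outcomes, once each, in uniformly random distinct positions.
\item[] Step 2: Fill the other $d-u$ positions with independent uniform draws from the other $d-u$ outcomes.
\end{enumerate}

\begin{theorem}[General samplers]\label{thm:age}
Let $0<h<1$ and $\ell=\lfloor\log(1/h)\rfloor+1$. The sampler above has loss at most $h$ and window
\[
L\le d\bigl(\log(1/h)+4\bigr),
\]
and it uses the counts and $d\log_2(2\ell+2)$ bits. A boundedly balanced modification satisfies the same bounds on the loss and the window. Conversely, every sampler with window $L$ has loss at least $(d/L)(1-1/d)^L$.
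\end{theorem}

With $x=L/(d-1)$, the converse gives $x+\log x\ge\log(1/h)$. Together with Section~\ref{sec:window}, this proves \eqref{eq:summary}.

\subsection{Sublinear memory does not help}

A few bits of memory defeat Proposition~\ref{prop:repeat}, since they can store the last draw. The bound on cover times is more robust.

\begin{theorem}[Memory lower bound]\label{thm:memory}
If a sampler uses the counts and $s$ bits and has loss at most $h$, then
\[
\bar C\ \ge\ \frac d{110}\,\min\Bigl\{\log d,\ \frac1{\sqrt{h+s/d}}\Bigr\}.
\]
\end{theorem}

For small fixed $h$, the memory needed to reach the coverage of Theorem~\ref{thm:age} is therefore of exact order $d$.

\section{Concluding Remarks}

The counts suffice for fast convergence of the empirical law, but they are an inefficient record for preventing gaps. When unpredictability matters, a schedule that must also limit neglect should keep track of how long each outcome has waited.

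Some questions remain. For the best Markovian rule, as $d\to\infty$ and then $h\downarrow0$, our bounds place $\bar C\sqrt{2h}/d$ between $1/3$ and $\pi$, and we have not identified the constant. The sharp constant for windows at fixed $d\ge3$ is also open, as is the dependence of the memory threshold on $h$. Finally, Theorem~\ref{thm:pattern} allows any target of full support, but our results on cover times are for the uniform target only.

\appendix
\section{Proof Appendix}\label{app}

\subsection{Section 2.2 Proofs: Time Reversal and Patterns}

\heading{Proof of Lemma~\ref{lem:rev} (Reversal)}
\begin{proof}
The pairs $(N(n),X_{n+1})$ and $(N(n+1),X_{n+1})$ determine each other. Hence
\[
-H(X_{n+1}\mid N(n+1))=-H(X_{n+1}\mid N(n))+H(N(n+1))-H(N(n)).
\]
Add $-\E\log p^*_{X_{n+1}}$ to both sides. The left side becomes $\E\KL(r(n+1)\|p^*)$. Since the sampler is Markovian, the first term on the right becomes $\E\KL(p(n)\|p^*)$. Now sum over $n<T$, and note that $0\le H(N(T))\le d\log(T+1)$.
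\end{proof}

Define
\[
\tau_n:=\E\|p(n)-p^*\|_{\TV}+\E\|r(n+1)-p^*\|_{\TV}.
\]
Pinsker's inequality $\|q-p^*\|_{\TV}\le\sqrt{\KL(q\|p^*)/2}$, Jensen's inequality and Lemma~\ref{lem:rev} show that a Markovian sampler with loss at most $h$ satisfies
\begin{equation}\label{eq:tau}
\uav_n\tau_n\le\sqrt{2h}.
\end{equation}
Shifting $n$ by a fixed amount does not change such averages.

\heading{Proof of Proposition~\ref{prop:repeat} (Repeats)}
\begin{proof}
By the Markov property, $0=\P(X_n=X_{n+1})=\E\sum_ir_i(n)p_i(n)$. So $r(n)$ and $p(n)$ have disjoint supports almost surely. If these supports have sizes $a$ and $b$, then $a+b\le d$ and
\[
\KL(r(n)\|p^*)+\KL(p(n)\|p^*)\ge\log\frac{d^2}{ab}\ge\log4.
\]
Averaging and using Lemma~\ref{lem:rev} gives the lower bound.

For the construction, let $d$ be large and $R=\lfloor\sqrt d\rfloor$. Call an outcome $i<d$ even or odd according to the current parity of $N_i+i$. Repeat the following cycle: $R$ uniform draws from the even class, then outcome $d$, then $R$ uniform draws from the odd class, then outcome $d$. This rule is Markovian. It never repeats, because a drawn outcome $i<d$ changes class. The class sizes are restored after each cycle and never fall below $d/2-R-1$. So the loss is at most
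\[
\log\frac{d}{d/2-R-1}+\frac{\log d}{R+1}=\log2+o(1).\qedhere
\]
\end{proof}

\heading{Proof of Theorem~\ref{thm:pattern} (Unavoidable Patterns)}
\medskip
The following lemma converts additive errors into a multiplicative bound. We state it for blocks of samples, as Theorem~\ref{thm:memory} will require.

\begin{lemma}\label{lem:prod}
Let $S_0,B_1,S_1,\dots,B_k,S_k$ be discrete random variables. Suppose that, given any $S_j$, the variables listed before it are independent of those listed after it. Let $E_j$ be an event determined by $B_j$, let $\rho_j>0$, and let $W_j$ be a function of $(S_{j-1},B_j)$ with
\[
0\le W_j\le\one_{E_j}/\rho_j,\qquad \E[W_j\mid S_{j-1}]\le1.
\]
Then
\[
\E[W_1\cdots W_k]\ge1-\sum_{j=1}^k\Bigl(1-\E W_j+\frac1{\rho_j}\E\bigl(\P(E_j\mid S_j)-\rho_j\bigr)_+\Bigr).
\]
\end{lemma}

\begin{proof}
Let $f_j=\E[W_{j+1}\cdots W_k\mid S_j]$, with $f_k=1$. Conditional independence gives $f_{j-1}=\E[W_jf_j\mid S_{j-1}]$, so $0\le f_j\le1$ by backward induction. Also
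\[
\E(1-f_{j-1})=1-\E W_j+\E[W_j(1-f_j)].
\]
Since $1-f_j$ is a function of $S_j$ with values in $[0,1]$,
\[
\E[W_j(1-f_j)]\le\frac1{\rho_j}\E\bigl[\P(E_j\mid S_j)(1-f_j)\bigr]
\le\E(1-f_j)+\frac1{\rho_j}\E\bigl(\P(E_j\mid S_j)-\rho_j\bigr)_+ .
\]
Summing over $j$ bounds $1-\E f_0$ as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pattern}]
Write $p_A(n)=\sum_{i\in A}p_i(n)$, and define $r_A(n)$ likewise. Apply Lemma~\ref{lem:prod} with $S_j=N(n+j)$, $B_j=X_{n+j}$, $E_j=\{X_{n+j}\in A_j\}$, $\rho_j=p^*(A_j)$ and
\[
W_j=\frac{\one_{E_j}}{\max\{p_{A_j}(n+j-1),\rho_j\}}.
\]
This gives
\begin{equation}\label{eq:pattern}
\E\prod_jW_j\ge1-\sum_{j=1}^k\frac{\E\bigl(\rho_j-p_{A_j}(n+j-1)\bigr)_++\E\bigl(r_{A_j}(n+j)-\rho_j\bigr)_+}{\rho_j}.
\end{equation}
The $j$th numerator is at most $\tau_{n+j-1}$, and the left side is at most $\P(\bigcap_jE_j)/\prod_j\rho_j$. Average over $n$ and use \eqref{eq:tau}.
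\end{proof}

\subsection{Section 2.3 Proofs: Long-Run Cover Time}

\heading{Proof of Proposition~\ref{prop:sb} (The Self-Balancing Sampler)}
\begin{proof}
Since $\sum_jY_j=0$, Jensen's inequality gives
\begin{equation}\label{eq:hazard}
p_i(n)\le e^{-\beta Y_i(n)}/d.
\end{equation}
We use Rubin's embedding \cite{Davis}, as in the proof of \eqref{eq:first} in \cite{MR}. Let $B_1,\dots,B_d$ be independent birth processes that leave level $k$ at rate $e^{-\beta k}$. The indices of their successive jumps follow the rule \eqref{eq:sb}. If $B_i(0)=0$, the forward equation gives $\E e^{\beta B_i(t)}=1+(e^\beta-1)t$.

\emph{Upper bound.} Condition on $N(n)=x$ and let $M=\max_ix_i$. Start $B_i$ from $x_i$ and a second copy $B'_i$ from $M$. Let them jump together at rate $e^{-\beta B'_i}$, and let $B_i$ jump alone at rate $e^{-\beta B_i}-e^{-\beta B'_i}$. This preserves $B_i\le B'_i$. At the first time when every $B'_i$ has jumped, so has every $B_i$. By then the family $B$ has made at most $dM-n$ more jumps than $B'$, and the number of jumps of $B'$ is distributed as $C_0$. Therefore
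\begin{equation}\label{eq:couple}
\E C_n\le d\,\E\max_iY_i(n)+\E C_0.
\end{equation}

Put $F_k(n)=\E e^{k\beta Y_i(n)}$ and $\bar F_k=e^{\beta k(k+1)/2}$. For $k\ge1$, \eqref{eq:hazard} gives
\[
F_k(n+1)\le e^{-k\beta/d}\Bigl(F_k(n)+\frac{e^{k\beta}-1}{d}F_{k-1}(n)\Bigr).
\]
We have $F_0\equiv1$, $F_k(0)=1$ and $(e^{k\beta}-1)\bar F_{k-1}=(1-e^{-k\beta})\bar F_k\le k\beta\bar F_k$. So induction gives $F_k(n)\le\bar F_k$ for all $k,n$. Taking $k=\lceil G\rceil$,
\[
\E\max_iY_i(n)\le\frac{\log(d\bar F_k)}{k\beta}=\frac{G^2}{2k}+\frac{k+1}2\le G+1.
\]
By \eqref{eq:first}, $\E C_0=o(dG)$, so \eqref{eq:couple} gives the upper bound.

\emph{Lower bound.} Fix $\eta\in(0,1/4)$ and start all $B_i$ from $0$. Set
\[
s=n/d\ge G,\qquad t=e^{\beta(s-\eta G)},\qquad k=\lfloor s+(1-2\eta)G\rfloor,\qquad \Gamma=(1-\eta)G.
\]
By the inequalities of Jensen and Markov,
\[
\P\Bigl(\sum_iB_i(t)>n\Bigr)\le\P\Bigl(\frac1d\sum_ie^{\beta B_i(t)}>e^{\beta s}\Bigr)\le e^{-\beta s}+(e^\beta-1)e^{-\beta\eta G}=o(1).
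\]
Next, $B_i(t)\ge k$ whenever the holding time at level $k-j$ is at most $t/(2j^2)$ for every $1\le j\le k$. Use $te^{-\beta(k-j)}\ge e^{\beta(j-\Gamma)}$ and $1-e^{-x}\ge(1+1/x)^{-1}$ to get
\[
-\log\P(B_i(t)\ge k)\le\sum_{j\ge1}\log\bigl(1+2j^2e^{\beta(\Gamma-j)}\bigr)\le\frac{\beta\Gamma^2}2+O_\beta(\Gamma\log\Gamma).
\]
Here a term with $j\le2\Gamma$ is at most $\beta(\Gamma-j)_++\log(3j^2)$, and any later term is at most $2j^2e^{-\beta j/2}$. The right side is $((1-\eta)^2+o(1))\log d$. By independence, with probability $1-o(1)$ some $i$ has $B_i(t)\ge k$.

Together, these estimates show that with probability $1-o(1)$ some $i$ has $Y_i(n)\ge(1-2\eta)G-1$. During the next $\lfloor(1-3\eta)dG\rfloor$ steps, this coordinate stays at least $\eta G-1$. By \eqref{eq:hazard}, the conditional probability that $i$ is drawn in those steps is at most $Ge^{-\beta(\eta G-1)}=o(1)$. All estimates are uniform in $n\ge dG$, and $\eta$ is arbitrary.
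\end{proof}

\heading{Proof of Theorem~\ref{thm:cover} (Mean Cover Time)}
\begin{proof}
A lower bound on the expected number of missed outcomes would not suffice, since the misses might be concentrated on a rare event. We use a weighted second moment. For $i\in[d]$, let
\begin{equation}\label{eq:Z}
Z_i=\prod_{t=n}^{n+k-1}\frac{\one\{X_{t+1}\ne i\}}{\max\{1-p_i(t),\,1-1/d\}},\qquad \bar Z=\frac1d\sum_iZ_i.
\end{equation}
Each factor has conditional mean at most $1$. For $i\ne i'$, so does the product of the two factors at time $t$, because $1-p_i-p_{i'}\le(1-p_i)(1-p_{i'})$. Hence
\[
\E Z_i\le1,\qquad \E Z_iZ_{i'}\le1,\qquad Z_i\le(1-1/d)^{-k}.
\]
It follows that $\E\bar Z^2\le1+1/m_k$. Since $\bar Z=0$ unless $C_n>k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:second}
\P(C_n>k)\ge(\E\bar Z)^2\,\frac{m_k}{1+m_k}.
\end{equation}

Now apply \eqref{eq:pattern} with every $A_j=[d]\setminus\{i\}$:
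\[
\E Z_i\ge1-\frac d{d-1}\sum_{t=n}^{n+k-1}\Bigl(\E\bigl(p_i(t)-\tfrac1d\bigr)_++\E\bigl(\tfrac1d-r_i(t+1)\bigr)_+\Bigr).
\]
The sum over $i$ of the expression in large parentheses is exactly $\tau_t$. Thus
\[
\E\bar Z\ge1-\frac1{d-1}\sum_{t=n}^{n+k-1}\tau_t.
\]
Averaging \eqref{eq:second} over $n$, with Jensen's inequality and \eqref{eq:tau}, proves \eqref{eq:tail}.

Let $K=(d-1)\min\{\log d,(2h)^{-1/2}\}$. Since $m_k\ge de^{-k/(d-1)}$, we have $m_k\ge1$ for $k\le K$. Therefore
\[
\bar C\ge\sum_{0\le k\le K}\frac12\Bigl(1-\frac kK\Bigr)^2\ge\frac K6 .
\]
For the last claim, fix $\eta\in(0,1)$ and take $k=\lfloor(1-\eta)(d-1)\log d\rfloor$. Then $m_k\ge d^\eta$, so the right side of \eqref{eq:tail} tends to $1$ and $\bar C\ge(1-o(1))k$.
\end{proof}

\subsection{Section 2.4 Proofs: Guaranteed Coverage}

\heading{Proof of Theorem~\ref{thm:window} (Window Lower Bound)}
\begin{proof}
We may take $L$ to be an integer. If $\sqrt{2h}>1/4$, the claim follows from $L\ge d$ and $4\pi-12<1$. Otherwise, fix any $\theta\in(0,1/4]$ with $\theta^2\ge2h$. The function
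\[
\omega(x)=\frac1{x^2+\theta^2}-3
\]
is positive on $[-1/4,1/4]$, and
\[
\Omega:=\int_{-1/4}^{1/4}\omega=\frac2\theta\arctan\frac1{4\theta}-\frac32\ge\frac\pi\theta-10.
\]
Choose $1/4=t_0>t_1>\dots>t_L=-1/4$ so that $\omega$ has integral $\Omega/L$ between consecutive points. We will show that $\Omega/L\le1/(d-1)$. Letting $\theta\downarrow0$ then excludes $h=0$, and taking $\theta=\sqrt{2h}$ gives the theorem.

\emph{A potential built from deadlines.} For a reachable count vector $x$, let $D_i(x)$ be the largest $k$ such that, starting from $x$, the next $k$ draws avoid $i$ with positive probability. The window assumption gives $0\le D_i\le L-1$. Whenever an outcome other than $i$ is drawn, $D_i$ decreases by at least one. Put
\[
b_i(n)=t_{D_i(N(n))},\qquad a_i(n)=t_{D_i(N(n))+1},\qquad \Phi(n)=\sum_ia_i(n).
\]
Then $a_i(n+1)\ge b_i(n)$ for $i\ne X_{n+1}$, and so
\begin{equation}\label{eq:drift}
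\Phi(n+1)-\Phi(n)\ge\sum_i\bigl(b_i(n)-a_i(n)\bigr)-b_{X_{n+1}}(n)+a_{X_{n+1}}(n+1).
\end{equation}
For any probability vector $q$ and real vector $c$, the Gibbs variational principle and $\log x\le x-1$ give
\[
\sum_iq_ic_i\le\KL(q\|p^*)+\frac1d\sum_i(e^{c_i}-1).
\]
Use this with $(q,c)=(p(n),b(n))$ to bound $\E b_{X_{n+1}}(n)$. Use it with $(q,c)=(r(n+1),-a(n+1))$ to bound $-\E a_{X_{n+1}}(n+1)$, which is legitimate because $a(n+1)$ is a function of $N(n+1)$. Sum \eqref{eq:drift} over $n<T$ and apply Lemma~\ref{lem:rev}. As $\Phi$ is bounded,
\[
\frac1{Td}\sum_{n<T}\sum_i\E\Bigl[d\bigl(b_i(n)-a_i(n)\bigr)-e^{b_i(n)}-e^{-a_i(n)}+2\Bigr]\le2h+o(1).
\]
The bracket takes at most $L$ values. So for some consecutive points $a=t_{k+1}$ and $b=t_k$,
\begin{equation}\label{eq:pair}
d(b-a)\le e^b+e^{-a}-2+\theta^2.
\end{equation}

\emph{The interval $[a,b]$ is short.} Let $\delta=b-a$ and $Q=\theta^2+(a^2+b^2)/2\le1/8$. For $|x|\le1/4$, we have $e^x\le1+x+x^2/2+x^3/6+x^4/18$. Also $b^3-a^3\le3\delta Q$ and $a^4+b^4\le4Q^2$. Hence \eqref{eq:pair} implies
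\[
(d-1)\delta\le Q+\tfrac12\delta Q+\tfrac29Q^2 .
\]
Using $d\ge2$ and $Q\le1/8$, we first obtain $\delta\le1.1Q$. Substituting this back gives
\[
(d-1)\delta\le Q(1+Q),\qquad \theta^2+ab=Q-\delta^2/2\ge Q(1-Q)>0.
\]
Consequently,
\[
\int_a^b\frac{dx}{x^2+\theta^2}=\frac1\theta\arctan\frac{\theta\delta}{\theta^2+ab}
\le\frac{\delta}{Q(1-Q)}=\frac\delta{Q(1+Q)}+\frac{2\delta}{1-Q^2}\le\frac1{d-1}+3\delta .
\]
This says that $\Omega/L=\int_a^b\omega\le1/(d-1)$.
\end{proof}

\heading{Proof of Theorem~\ref{thm:tube} (Matching Construction)}
\medskip
We first bound the cost of confining a single Poisson count.

\begin{lemma}\label{lem:eig}
Let $w\ge2$ be an integer, $\theta=\pi/(w+1)$ and $\xi\sim\mathrm{Poisson}(1)$. The Perron eigenvalue $\lambda$ of the matrix $M(y,y')=\P(y+\xi-1=y')$, for $y,y'\in[w]$, satisfies
\[
-\log\lambda\le g_w:=1-\theta\cot\theta+\log\frac\theta{\sin\theta}=\frac{\theta^2}2+O(\theta^4).
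\]
\end{lemma}

\begin{proof}
Let $\rho=\theta/\sin\theta<2$ and $z=\rho e^{\mathrm i\theta}=\theta\cot\theta+\mathrm i\theta$. Then $\E z^{\xi-1}=e^{z-1}/z=e^{-g_w}$ is real. So $f(y)=\operatorname{Im}z^y=\rho^y\sin(\theta y)$ satisfies
\[
\E f(y+\xi-1)=e^{-g_w}f(y).
\]
We have $f(0)=0$ and $f>0$ on $[w]$. For $y\in[w]$, the terms $y'>w$ contribute
\[
\sum_{y'\ge w+1}\frac{e^{-1}\rho^{y'}}{(y'-y+1)!}\sin(\theta y')
\]
to this expectation. The coefficients decrease, since successive ratios are at most $\rho/3$. Split the indices into consecutive blocks of length $w+1$. The sine is nonpositive on the first block and changes sign under a shift by $w+1$. Pairing the blocks in order shows that the contribution is nonpositive. Thus $Mf\ge e^{-g_w}f$ on $[w]$, which gives $\lambda\ge e^{-g_w}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tube}]
\emph{From a tube to a sampler.} For a compact interval $I$, let
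\[
\mathcal T_I=\{x\in\Z^d:x_i-\bar x\in I\text{ for all }i\},\qquad \bar x=\frac1d\sum_ix_i.
\]
Modulo $\Z\one$ this set is finite. Let $A$ be the adjacency matrix of the directed graph on the quotient with edges $x\to x+e_j$, and write $d\mu$ for its spectral radius. Suppose that $\mu>0$. Take a strongly connected component with this spectral radius, a vertex $x_*$ in it, and its Perron vector $\psi$, extended by zero. The Shannon--Parry rule
\[
p_j(n)=\frac{\psi(x_*+N(n)+e_j)}{d\mu\,\psi(x_*+N(n))}
\]
is Markovian and keeps $x_*+N(n)$ in $\mathcal T_I$, so it is boundedly balanced. Each possible word of length $n$ has probability within a constant factor of $(d\mu)^{-n}$, so the loss is $-\log\mu$. If $i$ is missed for $k$ steps, then $x_i-\bar x$ falls by $k/d$. Hence the sampler has window $d|I|+1$.

To bound $\mu$, let the coordinates of $x(t)$ be independent rate-one Poisson processes, started from some $x(0)\in[w]^d\cap\mathcal T_I$. As $T\to\infty$,
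\begin{equation}\label{eq:survive}
\P\bigl(x(t)\in\mathcal T_I\text{ for all }t\le T\bigr)=e^{-dT}(e^{TA}\one)(x(0))\le e^{dT(\mu-1)+o(T)}.
\end{equation}
For integers $t$, put $y(t)=x(t)-t\one$. Let $E_T$ be the event that $y(t)\in[w]^d$ for $t=0,\dots,T$. With $v$ the Perron vector of $M$, the stochastic matrix
\[
\widehat M(y,y')=\frac{M(y,y')v(y')}{\lambda v(y)}
\]
is irreducible and aperiodic. Let $\widehat\P$ be the law of $d$ independent $\widehat M$-chains started from $y(0)$. For every event $F$ determined by $y(0),\dots,y(T)$,
\begin{equation}\label{eq:doob}
\P(E_T\cap F)\ge(\min v/\max v)^d\,\lambda^{dT}\,\widehat\P(F).
\end{equation}
On $E_T$, for each integer $t<T$, all coordinates of $x$ lie in $[t+1,t+1+w]$ throughout the time interval $[t,t+1]$.

\emph{Every $d$.} On $E_T$, the process stays in $\mathcal T_{[-w,w]}$. By \eqref{eq:survive}, \eqref{eq:doob} and Lemma~\ref{lem:eig}, this tube has $\mu\ge1-g_w$. Its window is $2wd+1$.

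\emph{Large $d$.} We can halve the width by also controlling $\bar x$. Let $\nu$ be the stationary law of $\widehat M$, let $m$ be its mean, and put $\varepsilon=1/(2w)$. Choose $R=R(w)$ so that $R$ steps of $\widehat M$ bring every law within $\varepsilon/2$ of $\nu$ in total variation. Call $y\in[w]^d$ \emph{good} if its empirical law is within $\varepsilon$ of $\nu$. Good vectors exist when $d$ is large.

Start $\widehat\P$ from a good vector. The expected empirical law stays within $\varepsilon$ of $\nu$, and it is within $\varepsilon/2$ at time $R$. Each empirical frequency has variance at most $1/(4d)$. So, for $d$ large in terms of $w$, with probability at least $1/2$ the empirical laws at times $1,\dots,R$ are all within $\varepsilon/2$ of their expectations. On this event $y(R)$ is good, and $|\bar y(t)-m|\le3\varepsilon w/2\le1$ for $t\le R$. By iteration, the event
\[
F=\{|\bar y(t)-m|\le1\text{ for }t=0,\dots,T\}
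\]
has $\widehat\P(F)\ge2^{-T}$.

On $E_T\cap F$, we have $\bar x\in[t+m-1,t+m+2]$ throughout $[t,t+1]$. The process therefore stays in $\mathcal T_I$ with $I=[-m-1,\,w-m+2]$. By \eqref{eq:survive} and \eqref{eq:doob}, this tube has $\mu\ge1-g_w-(\log2)/d$. Its window is $(w+3)d+1$.

\emph{Choice of $w$.} Since $g_w=\pi^2/(2(w+1)^2)+O(w^{-4})$, there is an absolute $w_0$ such that $g_w<1$ and $-\log(1-g_w)<\pi^2/(2w^2)$ for $w\ge w_0$. Take $w=\max\{w_0,\lceil\pi/\sqrt{2h}\rceil\}$. The first sampler has loss less than $h$ for every $d$, and the second has loss less than $h$ for $d\ge d_0(h)$.
\end{proof}

\subsection{Section 3 Proofs: Sampling with Memory}

\heading{Proof of Theorem~\ref{thm:age} (General Samplers)}
\begin{proof}
\emph{The basic sampler.} Given the past, an outcome that is not overdue misses a round with probability $(1-\frac1{d-u})^{d-u}\le e^{-1}$. An overdue outcome never misses it. So each outcome is overdue at a given round with probability at most $e^{-\ell}$, and $\E u\le de^{-\ell}$.

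A round has the law of $d$ IID uniform draws, conditioned on each overdue outcome appearing exactly once. Put $\alpha_j=j!/j^j$ and $\alpha_0=1$. The conditioning event has probability $\alpha_d/\alpha_{d-u}$, which is at least $e^{-u}$ because $\alpha_j/\alpha_{j-1}\ge e^{-1}$. By the chain rule, the expected total loss in a round is at most $\E u$. Hence the loss per step is at most $e^{-\ell}<h$.

A stretch of time that avoids some outcome contains at most $\ell$ full rounds and two partial rounds. So the sampler has window
\[
(\ell+2)d+1\le d(\log(1/h)+4).
\]
For each outcome, it suffices to store the number of consecutive completed rounds it has just missed, which lies in $\{0,\dots,\ell\}$, and whether it has appeared in the current round. This gives the memory bound.

\emph{The balanced version.} Call the rounds above ordinary. After every $J$ ordinary rounds, insert correction rounds until all counts are equal, and call the whole sequence an epoch. A correction round lists $1,\dots,d$, followed by the first outcome whose count is not maximal. Rounds of both kinds count in the definition of overdue.

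Epochs have bounded length, so the sampler is boundedly balanced. Correction rounds contain every outcome, so the bounds on $\E u$ and on the window are unchanged. In an ordinary round, the increment of each count has conditional mean $1$ and conditional variance at most $1$. The number of correction rounds in an epoch equals $d\max_iY_i$, evaluated after its last ordinary round, and so has mean at most $d\sqrt{dJ}$. The expected total loss in an epoch is thus at most $Jde^{-\ell}+O_d(\sqrt J)$. The first $T$ steps lie within $\lceil T/(Jd)\rceil$ epochs. So the loss per step is at most $e^{-\ell}+O_d(J^{-1/2})$, which is at most $h$ for large $J$.

\emph{The converse.} Occupancy numbers of IID draws are negatively associated \cite{DR}. In particular, the probability that $L$ IID draws contain every outcome is at most the product of the $d$ individual probabilities, and hence at most $e^{-m_L}$. For a sampler with window $L$, the law of $X_1,\dots,X_{jL}$ is therefore supported on a set of IID probability at most $e^{-jm_L}$. Its relative entropy with respect to IID sampling is at least $jm_L$. By the chain rule, the loss is at least $m_L/L$.
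\end{proof}

\heading{Proof of Theorem~\ref{thm:memory} (Memory Lower Bound)}
\begin{proof}
The memory may reveal the last draw, so we reverse whole blocks of $d$ draws. Put
\[
S(n)=(N(n),\Xi(n)),\qquad B(n)=(X_{n+1},\dots,X_{n+d}),\qquad \gamma=h+s/d,
\]
and define
\[
\kappa_n=d\log d-H(B(n)\mid S(n)),\qquad \kappa'_n=d\log d-H(B(n)\mid S(n+d)).
\]
Conditioning on a value of $\Xi$ lowers entropy by at most $s\log2\le s$ on average. Moreover,
\begin{align*}
H(B(n)\mid N(n))&\ge H(B(n)\mid X_1,\dots,X_n)=d\log d-\sum_{t=n}^{n+d-1}\E\KL(p(t)\|p^*),\\
H(B(n)\mid N(n+d))&=H(B(n)\mid N(n))+H(N(n))-H(N(n+d)),
\end{align*}
where the second line follows as in Lemma~\ref{lem:rev}. Summed over $n<T$, the last two terms telescope to $O_d(\log T)$. Therefore
\begin{equation}\label{eq:kappa}
\uav_n\kappa_n\le d\gamma,\qquad\uav_n\kappa'_n\le d\gamma.
\end{equation}

For $n\le t<n+d$, let $\tilde p(t)$ be the law of $X_{t+1}$ given $S(n)$ and $X_{n+1},\dots,X_t$. The chain rule gives $\sum_t\E\KL(\tilde p(t)\|p^*)=\kappa_n$. Let $E^i$ be the event that $B(n)$ avoids $i$, put $\rho=(1-1/d)^d\ge1/4$, and set
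\[
W^i=\prod_{t=n}^{n+d-1}\frac{\one\{X_{t+1}\ne i\}}{\max\{1-\tilde p_i(t),\,1-1/d\}}\le\frac{\one_{E^i}}\rho .
\]
This is a function of $(S(n),B(n))$. As for \eqref{eq:Z}, we have $\E[W^i\mid S(n)]\le1$ and $\E[W^iW^{i'}\mid S(n)]\le1$ for $i\ne i'$.

\emph{Forward error.} The factor at time $t$ has conditional mean $1-(\tilde p_i(t)-1/d)_+/(1-1/d)$. The product of the earlier factors is at most $(1-1/d)^{-(d-1)}$. Telescoping gives $1-\E W^i\le4\sum_t\E(\tilde p_i(t)-1/d)_+$. By Pinsker's inequality and Cauchy--Schwarz,
\begin{equation}\label{eq:fwd}
\sum_i(1-\E W^i)\le4\sqrt{d\kappa_n/2}.
\end{equation}

\emph{Backward error.} Let $U$ be the uniform law on $[d]^d$. Marton's inequality \cite{Marton} states that any law $\nu$ on $[d]^d$ can be coupled with $U$ so that the expected Hamming distance is at most $\sqrt{d\,\KL(\nu\|U)/2}$. Let $I=\{i:\nu(E^i)>\rho\}$. The function $\sum_{i\in I}\one_{E^i}$ changes by at most one when a single letter changes, and $U(E^i)=\rho$. Hence
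\[
\sum_i(\nu(E^i)-\rho)_+\le\sqrt{d\,\KL(\nu\|U)/2}.
\]
Take $\nu$ to be the law of $B(n)$ given $S(n+d)$. By Jensen's inequality,
\begin{equation}\label{eq:bwd}
\frac1\rho\sum_i\E\bigl(\P(E^i\mid S(n+d))-\rho\bigr)_+\le4\sqrt{d\kappa'_n/2}.
\end{equation}

\emph{Conclusion.} Let $Z_i$ be the product of the weights $W^i$ over the $j$ consecutive blocks following time $n$, and let $\bar Z=d^{-1}\sum_iZ_i$. Since $S$ is a Markov chain whose path determines the samples, Lemma~\ref{lem:prod} applies. With \eqref{eq:kappa}--\eqref{eq:bwd}, it gives
\[
\lav_n\E\bar Z\ge1-4j\sqrt{2\gamma}.
\]
The moment bounds leading to \eqref{eq:second} hold for these $Z_i$ with $k=jd$. Let
\[
x=\min\Bigl\{\log_4d,\ \frac1{8\sqrt{2\gamma}}\Bigr\},\qquad j=\lfloor x\rfloor.
\]
Then $m_{jd}\ge d\,4^{-j}\ge1$, so \eqref{eq:second} gives $\lav_n\P(C_n>jd)\ge1/8$. Thus $\bar C\ge jd/8$. Since also $\bar C\ge d$, we obtain $9\bar C\ge(j+1)d\ge xd$. The theorem follows because $72\sqrt2<110$.
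\end{proof}

\end{document}
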